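\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Bounded loss utilities and optimal strategies under price impact:
a sharp integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how weakly an agent with cumulative prospect theory preferences
may penalize large losses and still have an optimal strategy with finite
trading costs. We work in the weak formulation of the driftless Bachelier model
with quadratic costs and a constant benchmark. The utility is Lipschitz and
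convex on losses, its slope on gains decays at most exponentially, and the
distortions have continuous positive derivatives. If the marginal disutility of
a loss $x$ is $\exp(-x^p)$, then an optimizer exists for every benchmark if and
only if $p\le p_*\approx 7.58$, where $p_*$ is given by explicit transcendental
equations. This is a special case of an integral test. Under limited liability
the supremum is attained once infinite costs are allowed. Every shortfall is
then infinite, and we find the exact rate at which the costs explode.
\end{abstract}

Keywords: non-concave utility, illiquidity, limited liability, non-existence of
optimal strategies, integral test.

\section{Introduction}

An investor with the preferences of cumulative prospect theory (CPT, see
\cite{tk}) seeks risk when she is losing. Existence theorems for her optimal
strategy therefore require large losses to be sufficiently painful. Let $u_-$
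be the disutility of losses and $w_-$ the distortion of their probabilities. In
frictionless complete markets of Black--Scholes type with a bounded utility on
gains, \cite{rr} showed that $\liminf_{x\to\infty}u_-(x)w_-(1/x)>0$ is necessary
for existence. In particular, $u_-$ cannot be bounded, although there are
economic arguments for bounded $u_-$, see \cite{mr}.

Chau and R\'asonyi \cite{cr} studied CPT investors in the illiquid market of
\cite{gr}. Their existence results assume
\begin{equation}\label{crcond}
u_-(x)\ge c_1x^{\delta_1}-c_2,\qquad w_-(y)\ge c_3y^{\delta_2},\qquad
\delta_1>\delta_2>0,
\end{equation}
a condition motivated by the frictionless case. They suggest that, for a
bounded utility on gains, it could be relaxed in the manner of \cite{rr}.

Our aim is to find out how far it can be relaxed. We do this in the simplest
market of \cite{cr}: the price is a Brownian motion, the costs are quadratic and
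the benchmark is constant. Preferences are subject to the regularity conditions
of Assumption \ref{pref}, and existence is meant in the weak formulation. The
borderline lies far inside the class of bounded $u_-$. Suppose that
$u_-'(x)=e^{-x\Psi(x)}$ with $\Psi\ge1$ nondecreasing. Then an optimal strategy
with finite costs exists for every benchmark if and only if
\[
\int_0^\infty\Psi(x)^{-\kappa}\,dx=\infty ,
\]
where $\kappa\approx0.152$ is the constant of Definition \ref{kappa}. The
non-existence part also holds for price-adapted strategies and for the
randomized strategies of \cite{cr}. See Theorem \ref{main}.

The mechanism is gambling for resurrection. Heuristically, a trader with deficit
$L$ and time $\tau$ to go can recover with a probability whose logarithm is of
order $-L/\tau^2$. She tries to do so when $\Psi(L)$ is large compared with
$\tau^{-2}$. The price move she hopes for does not come, she keeps revising her
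plan, and the resulting costs make $L$ grow like $\tau^{-2\kappa}$. The integral
test decides whether this growth can keep her gambling until the end.

Extreme risk taking under goal-reaching or option-like objectives is well known
in frictionless markets, see \cite{browne,carpenter}. With frictions, non-concave
problems were treated in discrete time in \cite{ppr}. Proportional costs in
continuous time were treated in \cite{conic,qy}, where a solvency constraint
bounds the losses. We know of no earlier result that gives a necessary condition
on $u_-$ under price impact, or in which the exponent $\kappa$ appears.

Section \ref{sec:var} solves a deterministic problem and defines $\kappa$.
Section \ref{sec:market} describes the market. The integral test is proved in
Section \ref{sec:main}, and Section \ref{sec:inf} treats limited liability. The
probabilistic lemmas are collected in Section \ref{sec:aux}.

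\section{A variational problem}\label{sec:var}

Throughout, $K$ and $c$ are positive constants that may change from line to
line. They depend at most on the functions $u_\pm,w_\pm$ of Section
\ref{sec:main}. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm
and scalar product of $L^2[0,1]$.

For $0\le\theta<\pi$ put
\[
m(\theta):=1-\theta\cot\theta,\qquad
R(\theta):=m+\tfrac12\theta m'=\tfrac12(m+m^2+\theta^2).
\]
Since $m(\theta)=\sum_{n\ge1}2\theta^2/(n^2\pi^2-\theta^2)$, we have
$m=\sum_{j\ge1}m_j\theta^{2j}$ and $R=\sum_{j\ge1}(j+1)m_j\theta^{2j}$ with all
$m_j>0$. So $m$ and $R$ increase from $0$ to $\infty$. Also $m^2/R\to2$ as
$\theta\to\pi$.

Fix $z\ge0$. Let $\mathcal K_z$ be the set of absolutely continuous
$k:[0,1]\to\mathbb R$ with $k'\in L^2$, $k(0)=z$ and $k(1)=0$. Such functions
satisfy $\|k\|\le\|k'\|$. For $k\in\mathcal K_z$ and $g\in L^2$ define
\[
\Gamma(k,g):=z^2+2\langle k,g\rangle-\|k'\|^2 .
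\]
In suitable units this is the gain from holding $k$ shares while the price
moves with velocity $g$. We look for the smallest $\|g\|$ that permits a gain of
at least $l\in\mathbb R$. Let $k_0(v):=1-v$ and define $\theta$ and $k_*$ by
\[
\begin{array}{lll}
l=z^2R(\theta), & k_*(v):=z\sin(\theta(1-v))/\sin\theta, & \text{if } l>0,\ z>0,\\[2pt]
\theta:=\pi, & k_*(v):=\pi^{-1}\sqrt{2l}\,\sin(\pi v), & \text{if } l>0,\ z=0,\\[2pt]
\theta:=0, & k_*:=zk_0, & \text{if } l\le0 .
\end{array}
\]
These are risk-seeking counterparts of the hyperbolic trajectories of
\cite{ac}; see also \cite{sst} for their optimality among adapted strategies
under exponential utility. Put
\[
g_*:=\theta^2k_*,\qquad J(l,z):=\|g_*\|^2,\qquad f(l,z):=\langle k_0,g_*\rangle .
\]
We often suppress $z$. In all cases $k_*''=-g_*$, and in the first case
$\theta^2\|k_*\|^2=z^2\theta m'/2$. Integration by parts gives
\begin{equation}\label{explicit}
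\Gamma(k_*,g_*)=l^+,\qquad f(l,z)=zm(\theta)\ \ (z>0),\qquad f(l,0)=\sqrt{2l^+}.
\end{equation}

\begin{lemma}\label{det}
The following hold with constants independent of $z\ge0$.
\begin{enumerate}
\item[(i)] $J$ and $f$ vanish for $l\le0$ and are nondecreasing in $l$. In this
variable $J$ is $\pi^2$-Lipschitz and $f^2$ is $2$-Lipschitz. Moreover,
$f^2\le J$ and $l^+\le z^2+J$.
\item[(ii)] On $\{l>0:\ l\ge z^2/4\}$ the slopes of $J$ and $f^2$ are at least
$c$, and $f^2\ge cl$.
\item[(iii)] If $k\in\mathcal K_z$ is nonnegative, $g\in L^2$ and
$l=\Gamma(k,g)$, then
\[
\|g-g_*\|^2\le K\big(\|g\|^2-J(l)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For any $l$, $k\in\mathcal K_z$ and $g$, put $j:=k-k_*$. Completing the square
and using $k_*''=-\theta^2k_*$, we get
\begin{multline}\label{square}
\|g\|^2-J(l)-\theta^2\big(\Gamma(k,g)-l\big)\\
=\|g-\theta^2k\|^2+\theta^2\big(\|j'\|^2-\theta^2\|j\|^2\big).
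\end{multline}
Let $b(v):=\sqrt2\sin(\pi v)$ and let $\perp$ denote projection onto the
orthogonal complement of $b$. As $j$ vanishes at both endpoints, its sine series
shows that
\begin{equation}\label{gap}
\|j'\|^2-\theta^2\|j\|^2\ge3\pi^2\|j^\perp\|^2 .
\end{equation}

Inserting in \eqref{square} the pair that belongs to another value $l'$ gives
$J(l')\ge J(l)+\theta^2(l'-l)$. So $J$ is convex with subgradient
$\theta^2\in[0,\pi^2]$. For $l,z>0$,
\[
\partial_lf^2=\frac{2mm'}{R'}=\frac{4mm'}{(1+2m)m'+2\theta}\in(0,2),
\qquad \frac{f^2}{l}=\frac{m^2}{R}.
\]
Both expressions tend to $2$ as $\theta\to\pi$, which is also their value for
$z=0$. The Cauchy--Schwarz inequality gives $f^2\le J$ and
$l^+\le z^2+2\|k_*\|\|g_*\|-\|k_*\|^2\le z^2+J$. This proves (i). It also proves
(ii), since $\theta\ge R^{-1}(1/4)$ on the set considered there.

Claim (iii) is trivial for $l\le0$. Let $l>0$ and
$\varepsilon:=(\|g\|^2-J(l))^{1/2}$. By \eqref{square} and \eqref{gap},
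$\|g-\theta^2k\|\le\varepsilon$ and $\|g^\perp-g_*^\perp\|\le2\varepsilon$. Since
$k\ge0$, we have $x:=\langle g,b\rangle\ge-\varepsilon$. Thus
$\tilde g:=x^+b+g_*^\perp$ satisfies $\|\tilde g-g\|\le3\varepsilon$, and
$\big|\|\tilde g\|-\|g_*\|\big|\le4\varepsilon$.

The functions $\sin(\theta(1-v))/\theta$, $\theta\in[0,\pi]$, form a compact
family of nonnegative, nonzero elements of $L^2$. Hence
$x_*:=\langle g_*,b\rangle\ge c\|g_*\|>0$, and
\[
|x^+-x_*|(x^++x_*)=\big|\|\tilde g\|^2-\|g_*\|^2\big|
\le4\varepsilon(x^++2\|g_*\|)\le K\varepsilon(x^++x_*).
\]
So $\|\tilde g-g_*\|=|x^+-x_*|\le K\varepsilon$, and (iii) follows.
\end{proof}

\begin{definition}\label{kappa}
Let $(\theta_*,\kappa)\in(0,\pi/2)\times(0,1/2)$ be the solution of
\[
\theta_*\cot\theta_*=\frac12-\kappa,\qquad
\theta_*^2=\Big(\frac14-\kappa^2\Big)\Big(1+\frac1\kappa\Big),
\]
and let $p_*:=1+1/\kappa$.
\end{definition}

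There is exactly one solution. Indeed, the first equation makes $\theta_*$ a
continuous increasing function of $\kappa$, while the right side of the second
decreases from $\infty$ to $0$. Numerically, $\theta_*\approx1.311$,
$\kappa\approx0.152$ and $p_*\approx7.58$. Substitution shows that
\begin{equation}\label{star}
m_*:=m(\theta_*)=\tfrac12+\kappa,\qquad R_*:=R(\theta_*)=m_*^2/(2\kappa)>1 .
\end{equation}

Put $r_*:=R_*^{-1/2}$ and $\varphi(r):=f(1,r)$. By \eqref{explicit}, $\varphi$ is
continuous and positive on $[0,1]$, and $f(l,z)=\sqrt l\,\varphi(z/\sqrt l)$ for
$l>0$. The next lemma will provide a Lyapunov function.

\begin{lemma}\label{lyap}
There are $\gamma\in C^1[0,1]$ and continuous functions $b_0,b_1>0$ on $[0,1]$
such that, for all $r\in[0,1]$ and $\alpha\in\mathbb R$,
\begin{equation}\label{factor}
\alpha^2+\gamma'(r)\Big(\alpha-\frac r2(1+\alpha^2)\Big)-2\kappa
=\big(\alpha-\varphi(r)\big)\big(b_1(r)\alpha+b_0(r)\big).
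\end{equation}
Furthermore, $\varphi(r)-\frac r2(1+\varphi(r)^2)$ has the sign of $r_*-r$.
\end{lemma}

\begin{proof}
For $r>0$ take $\theta$ with $R(\theta)=r^{-2}$. Then $\varphi=rm$, and
$h:=\varphi^2=m^2/R$ equals $2\kappa$ at $r_*$. The derivative of $R/m$ with
respect to $\log\theta^2$ is the variance of $j$ under weights proportional to
$m_j\theta^{2j}$, so it is positive. Thus $h/m$, as a function of $m$, has a
negative derivative. It follows that
\[
\sigma:=\frac{h-2\kappa}{m-m_*}
=\frac{2\kappa}{m_*}+m\,\frac{h/m-2\kappa/m_*}{m-m_*}
<\frac{2\kappa}{m_*}=\frac{4\kappa}{1+2\kappa},
\]
where difference quotients are read as derivatives at $m=m_*$. Therefore
$\chi:=\sigma/(2-\sigma)$ lies in $(-1,2\kappa)$. By \eqref{star},
\[
\varphi-\frac r2(1+\varphi^2)=\frac r2(2m-1-h)=\frac r2(2-\sigma)(m-m_*).
\]
Together with $\varphi(0)=\sqrt2$, this proves the last claim.

Set $\gamma':=-2\chi/r$. As $r\to0$ we have $\sigma/r\to(2-2\kappa)/\sqrt2$, so
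$\gamma'$ and $\chi$ extend continuously to $0$, with $\chi(0)=0$. The left side of
\eqref{factor} is a quadratic polynomial in $\alpha$ with leading coefficient
$1+\chi$ and constant term $\chi-2\kappa$. At $\alpha=\varphi$ it equals
$h-2\kappa-\sigma(m-m_*)=0$. Take $b_1:=1+\chi$ and $b_0:=(2\kappa-\chi)/\varphi$.
\end{proof}

\section{An illiquid Bachelier market}\label{sec:market}

We use the model of \cite{gr,cr} on $[0,1]$ with zero initial positions. The
price $S$ is a standard Brownian motion, and trading at speed $x$ costs $x^2/2$
per unit of time. All filtrations satisfy the usual conditions.

\begin{definition}\label{strat}
A \emph{generalized strategy} consists of a filtered probability space
$(\Omega,\mathcal F,(\mathcal F_t),P)$, an $(\mathcal F_t)$-Brownian motion $S$
and a progressively measurable process $\phi$ with
$\int_0^1|\phi_t|\,dt<\infty$ and $\int_0^1\phi_t\,dt=0$ a.s. Its terminal wealth
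is
\[
X(\phi):=-\int_0^1\phi_tS_t\,dt-\frac12\int_0^1\phi_t^2\,dt\in[-\infty,\infty).
\]
It is \emph{admissible} if $X(\phi)>-\infty$ a.s.
\end{definition}

This includes strategies adapted to $S$. It also includes the randomized
strategies of \cite{cr}, which may use an independent uniform variable. Unlike
Section 5 of \cite{cr}, we require the future increments of $S$ to be independent
of the whole past jointly, as is customary for weak controls.

Let $q_t:=\int_0^t\phi_v\,dv$ be the position. It is convenient to replace $\phi$
by $\eta_t:=\phi_t+q_t/(1-t)$, its deviation from liquidation at constant speed,
and to drop all integrability requirements. Put
\[
\Sigma_t:=\frac1{1-t}\int_t^1(S_v-S_t)\,dv,\qquad B:=\frac12\|\Sigma\|^2 .
\]
As $|\Sigma_t|\le2\sup|S|$, the variable $B$ is integrable. Fix a benchmark
$W\in\mathbb R$.

\begin{definition}
A \emph{control} is a real-valued progressively measurable process $\eta$ on a
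filtered space with a Brownian motion $S$ as above. Its \emph{outcome} is
\[
\xi(\eta):=B-W-\tfrac12\|\eta-\Sigma\|^2\in[-\infty,\infty).
\]
\end{definition}

For a control, let $C_t:=\frac12\int_0^t\eta_v^2\,dv$. The outcome is finite
exactly when $C_1<\infty$. For $t<1$ with $C_t<\infty$ define
\[
q_t:=(1-t)\int_0^t\frac{\eta_v\,dv}{1-v},\quad
z_t:=\frac{q_t}{\sqrt{2(1-t)}},\quad
L_t:=W+C_t-\int_0^tq_v\,dS_v,
\]
and $\phi_t:=dq_t/dt=\eta_t-q_t/(1-t)$. The variable $L_t$ is the expected
shortfall if the position is liquidated at constant speed from $t$ on.
Differentiating $z_t^2$ and $q_t(\Sigma_t+S_t)$, we find
\begin{equation}\label{ids}
C_t=\frac12\int_0^t\phi_v^2\,dv+z_t^2,\qquad
L_t=W+C_t-\int_0^t\eta_v\Sigma_v\,dv+q_t\Sigma_t .
\end{equation}

If $C_1<\infty$, then $\phi\in L^2$ and $q_t\to0$ as $t\to1$. Conversely, these two
properties imply $z_t^2\le\frac12\int_t^1\phi_v^2\,dv\to0$, so $C_1<\infty$. In this
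case $-L_t\to\xi(\eta)=X(\phi)-W$. Hence every generalized strategy defines a
control with outcome $X(\phi)-W$, and admissible strategies correspond exactly to
controls with $C_1<\infty$ a.s.

\section{Optimal investments}\label{sec:main}

\begin{assumption}\label{pref}
The functions $u_\pm:\mathbb R_+\to\mathbb R_+$ are nondecreasing and Lipschitz,
with $u_\pm(0)=0$. The function $u_-$ is concave, and $u_+'(x)\ge ce^{-x/c}$ for
some $c>0$ and a.e.\ $x$. The functions $w_\pm\in C^1[0,1]$ satisfy $w_\pm(0)=0$,
$w_\pm(1)=1$ and $w_\pm'>0$ on $[0,1]$.
\end{assumption}

This assumption stands for the rest of the paper, and $u_-'$ denotes the right
derivative. The CPT value of an outcome $\xi$ is
\[
V(\xi):=\int_0^\infty w_+\big(P(\xi>x)\big)\,du_+(x)
-\int_0^\infty w_-\big(P(\xi\le-x)\big)\,du_-(x).
\]
For real-valued $\xi$ this is the functional of \cite{cr}, after a change of
variables. The first integral is finite because $\xi\le B-W$. Let $V^*$ be the
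supremum of $V(X(\phi)-W)$ over all admissible generalized strategies.

No preference considered here satisfies \eqref{crcond}, since Assumption
\ref{pref} would force $\delta_1\le1\le\delta_2$. The following is our main result.

\begin{theorem}\label{main}
Let Assumption \ref{pref} hold and let $\Psi:\mathbb R_+\to[1,\infty)$ be
nondecreasing.
\begin{enumerate}
\item[(a)] Suppose that $u_-'(x)\ge e^{-x\Psi(x)}$ for all large $x$ and
$\int_0^\infty\Psi(x)^{-\kappa}dx=\infty$. Then, for every $W$, some admissible
generalized strategy attains $V^*$.
\item[(b)] Suppose that $u_-'(x)\le e^{-x\Psi(x)}$ for all large $x$ and
$\int_0^\infty\Psi(x)^{-\kappa}dx<\infty$. Then no admissible generalized strategy
other than $\phi=0$ can attain $V^*$. For all sufficiently large $W$, none does.
The same holds for the problem posed on any fixed filtered space on which $S$ is a
Brownian motion.
\end{enumerate}
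\end{theorem}

Taking $\Psi(x)=\max(1,x)^{(p-1)^+}$ we obtain a threshold that includes the
critical case.

\begin{corollary}
Let Assumption \ref{pref} hold with $u_-'(x)=e^{-x^p}$, $p>0$. An optimal
admissible generalized strategy exists for every $W\in\mathbb R$ if and only if
$p\le p_*$.\hfill$\Box$
\end{corollary}

The proof rests on an approximate feedback formula. Call a control
\emph{optimal} if it maximizes $V(\xi(\eta))$ among all controls. Define the
nondecreasing function $\Phi:\mathbb R\to[0,\infty]$ by
\[
\Phi(y):=\big(-\log u_-'(y)\big)^+\quad(y>0),\qquad \Phi(y):=0\quad(y\le0).
\]
Dropping the index $t$, we write
\begin{gather*}
\tau:=1-t,\qquad s:=\log(1/\tau),\qquad a:=\sqrt{\tau/2}\;\eta_t,\qquad
\ell:=1+|L|+z^2+s,\\
\bar y(s):=\sup\{y\ge0:\ \Phi(y)\le11e^{2s}y\}\in[0,\infty].
\end{gather*}

\begin{proposition}\label{feed}
Let $u_-$ be bounded and let $\eta$ be an optimal control with $q\ge0$. Almost
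surely, for a.e.\ $t$ with $C_t<\infty$,
\begin{equation}\label{f1}
a\ge-K\tau\sqrt\ell,\qquad a^2\le K\min\{L^+,\tau^2\Phi(L)\}+K\tau^2\ell .
\end{equation}
If also $L>0$ and $L\ge z^2/2$, then, for all $0\le y\le L/2$,
\begin{align}
a-f(L,z)&\le K\tau\sqrt\ell+\frac{K\tau^2(\ell+\Phi(y))-cy}{\sqrt L},\label{f2}\\
|a-f(L,z)|&\le K\tau\sqrt\ell+\frac{K(\tau^2\ell+\bar y(s))}{\sqrt L}.\label{f3}
\end{align}
\end{proposition}

This is proved at the end of Section \ref{sec:aux}.

\begin{proof}[Proof of Theorem \ref{main}]
An optimal control always exists, by Lemma \ref{exist}. The question is whether
its cost $C_1$ is finite. Proposition \ref{feed} turns this into a pathwise
question about a planar differential inequality, which we answer with Lemma
\ref{lyap}.

If $u_-$ is unbounded, then $P(\xi=-\infty)>0$ implies $V(\xi)=-\infty$, so (a)
is immediate. Under the hypothesis of (b), $u_-$ is bounded. We therefore assume
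that $u_-$ is bounded.

\smallskip
\emph{Step 1: pathwise inequalities.} Let $\eta$ be any optimal control. By Lemma
\ref{long}, $C$ is continuous with values in $[0,\infty]$ and we may assume
$q\ge0$. Fix a path on which Proposition \ref{feed} holds. A dot denotes $d/ds$,
and relations involving derivatives hold for a.e.\ $s$. We have
\[
\dot C=a^2,\qquad \dot z=a-z/2,\qquad 0\le z\le\sqrt C .
\]
By \eqref{ids} and the Cauchy--Schwarz inequality,
\begin{equation}\label{M0}
|L-(1+C)|\le M_0\sqrt{1+C},\qquad M_0:=1+|W|+3\sup_t|\Sigma_t| .
\end{equation}
Now \eqref{f1} gives $\dot C\le KM_0(1+C)$, so $C_t<\infty$ for all $t<1$.

For a number $D_0\ge1$, which may depend on the path, put
\[
D:=D_0+C,\quad r:=\frac z{\sqrt D}\in[0,1],\quad \alpha:=\frac a{\sqrt D},\quad
\Lambda:=\log D+\gamma(r)-2\kappa s .
\]
Then $cDe^{-2\kappa s}\le e^\Lambda\le KDe^{-2\kappa s}$. Also
\begin{equation}\label{ode}
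\frac{\dot D}D=\alpha^2,\qquad \dot r=\alpha-\frac r2(1+\alpha^2),\qquad
\dot\Lambda=(\alpha-\varphi(r))(b_1\alpha+b_0),
\end{equation}
by Lemma \ref{lyap}. Consider times at which, for some number $M\ge1$,
\begin{equation}\label{good}
|L-D|\le M\sqrt D,\qquad D\ge4M^2 .
\end{equation}
At these times $z^2/2\le D/2\le L\le2D$ and $\tau^2\ell\le Ke^{-s}D$. By Lemma
\ref{det},
\[
|f(L,z)-f(D,z)|\le2|L-D|/f(D,z)\le KM .
\]
Let $\delta:=e^{-s/2}+MD^{-1/2}$. From \eqref{f1} we get $-K\delta\le\alpha$ and
$|\alpha|\le K$. Then \eqref{f3} gives
\begin{equation}\label{two}
|\dot\Lambda|+|\alpha-\varphi(r)|\le K\big(\delta+\bar y(s)/D\big).
\end{equation}
Replacing the factor $b_1\alpha+b_0$ in \eqref{ode} by $b_1\alpha^++b_0\in[c,K]$
changes the product by at most $K\delta$. So \eqref{f2} gives
\begin{equation}\label{one}
\dot\Lambda\le K\delta+\frac{Ke^{-2s}\Phi(y)-cy}{D},\qquad 0\le y\le D/4 .
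\end{equation}

\emph{Step 2: a bound on the growth of costs.} Take $D_0=1$, $M=M_0$ and a path with
$C_1=\infty$. By \eqref{M0}, condition \eqref{good} holds for all large $s$. For
$A:=e^\Lambda$ we have $A\delta\le KM(1+A)e^{-\kappa s}$. Inequality \eqref{one} with
$y=0$ and Gronwall's lemma show that $A$ is bounded. Consequently
\begin{equation}\label{growth}
C=O(e^{2\kappa s}),\qquad \int^\infty A\delta\,ds<\infty .
\end{equation}

\emph{Step 3: proof of (a).} We continue with the path of Step 2 and derive a
contradiction. The hypothesis gives $\Phi(y)\le y\Psi(y)+K$ for all $y\ge0$; from
here on constants may also depend on $\Psi$. For $\varepsilon\in(0,1)$ let
\[
y(s):=\mathrm{Leb}\{x\ge0:\ \Psi(x)\le\varepsilon e^{2s}\}\in[0,\infty].
\]
By Fubini's theorem, for every $s_0$,
\[
\int_{s_0}^\infty y(s)e^{-2\kappa s}\,ds
=\frac1{2\kappa}\int_0^\infty\min\big\{e^{-2\kappa s_0},(\varepsilon/\Psi(x))^\kappa\big\}\,dx
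=\infty .
\]
Use \eqref{one} with $y=\min\{D,y(s)\}/4$. If $\varepsilon$ is fixed small enough,
we obtain $\dot\Lambda\le K\delta-c\min\{1,y(s)/D\}$ for large $s$. Multiply by $A$
and integrate. Since $A>0$, \eqref{growth} yields
\[
\int^\infty\min\{D,y(s)\}\,e^{-2\kappa s}\,ds<\infty .
\]
Comparing the last two integrals, we see that for every $n>2$ there are
arbitrarily large $s_1$ with $nD(s_1)<y(s_1)$.

Take such an $s_1$, beyond which \eqref{good} holds. As long as $s\ge s_1$ and
$D\le nD(s_1)/2$, we have $L\le2D<y(s_1)$, so $\Phi(L)\le2e^{2s_1}D+K$. Then
\eqref{f1} gives
\[
\dot D/D\le K\big(e^{-2(s-s_1)}+e^{-s}\big).
\]
Hence $D\le K_1D(s_1)$ during this time, with $K_1$ independent of $n$ and $s_1$. For
$n>2K_1$ the level $nD(s_1)/2$ is never reached. This contradicts $C_1=\infty$.
So $C_1<\infty$ a.s., which proves (a).

\smallskip
\emph{Step 4: proof of (b).} Now $\Phi(y)\ge y\Psi(y)$ for large $y$. Thus
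$\bar y(s)\le K+\mathrm{Leb}\{\Psi\le11e^{2s}\}$, and Fubini's theorem gives
\begin{equation}\label{conv}
\int_0^\infty\bar y(s)e^{-2\kappa s}\,ds<\infty .
\end{equation}
By Lemma \ref{value}, the suprema over controls, over admissible generalized
strategies, and over admissible strategies on any fixed space all coincide. So it
suffices to show two things: every nonzero optimal control has $P(C_1=\infty)>0$,
and the zero control is not optimal for large $W$.

Let $\eta$ be a nonzero optimal control with $q\ge0$. There are $t_1\in(0,1)$ and
$n\ge1$ for which
\[
F_0:=\{q_{t_1}\ge1/n,\ L_{t_1}-C_{t_1}\ge-n\}\in\mathcal F_{t_1}
\]
has positive probability. Fix $t_2\in(t_1,1)$ and, for $H>0$, let
\[
F_H:=\Big\{\Sigma_{t_1}<-H,\ \int_{t_1}^1\Sigma_t^2\,dt<1,\
\sup_{t\ge t_2}|\Sigma_t|<1\Big\}.
\]
These conditions define an open set of paths $(S_t-S_{t_1})_{t\ge t_1}$. It contains
the path that falls linearly by $2H$ in a sufficiently short time and then stays
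constant. Wiener measure has full support and $F_H$ is independent of
$\mathcal F_{t_1}$, so $P(F_0\cap F_H)>0$.

On this event choose $D_0:=L_{t_1}-C_{t_1}-q_{t_1}\Sigma_{t_1}\ge H/n-n$. For
$t\ge t_2$, \eqref{ids} gives
\[
|L_t-D_t|=\Big|q_t\Sigma_t-\int_{t_1}^t\eta_v\Sigma_v\,dv\Big|
\le2\sqrt{2C_t}\le3\sqrt{D_t},
\]
provided $H$ is large. Then \eqref{good} holds with $M=3$ from $t_2$ on. While
$\Lambda\ge0$ we have $D\ge ce^{2\kappa s}$, so \eqref{two} yields
\[
|\dot\Lambda|\le K\big(e^{-\kappa s}+\bar y(s)e^{-2\kappa s}\big).
\]
By \eqref{conv}, the right side has a finite integral $K_2$ over $\mathbb R_+$, which
does not depend on $H$. For large $H$ we have $\Lambda>K_2$ at time $t_2$. Then
$\Lambda$ never reaches $0$, and $C_1=\infty$ a.s.\ on $F_0\cap F_H$.

Finally, suppose that the zero control is optimal and $W>0$. Lemmas \ref{foc} and
\ref{lower}, applied at $t=0$, give $Ke^{-\Phi(W)}\ge e^{-K(1+W)}$ with $K$
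independent of $W$. Since $\Psi(W)\to\infty$, this fails for all large $W$.
\end{proof}

\begin{remark}
Let the price have volatility $\sigma>0$ and let the cost be $\lambda x^2$,
$\lambda>0$. A change of units reduces this to our model, with wealth multiplied by
$\sigma^2/(2\lambda)$. The hypotheses of Theorem \ref{main} are preserved after
rescaling $\Psi$, so $p_*$ does not depend on $\sigma$ or $\lambda$. If $u_+$ is
unbounded and $u_-$ is bounded, then the value of any nonzero deterministic
admissible strategy of the normalized model tends to $\infty$ with
$\sigma^2/\lambda$. In that case (b) gives non-existence for any fixed $W$,
including $W=0$, once $\lambda$ is small enough.
\end{remark}

\begin{remark}
The argument for unbounded $u_-$ used only Lemma \ref{exist}. It remains valid
for continuous nondecreasing $u_\pm,w_\pm$ with $w_->0$ on $(0,1]$ and
$V((B-W)^+)<\infty$. So in this market, and for generalized strategies, no relation
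between $\delta_1$ and $\delta_2$ is needed for power-type preferences. For
bounded $u_-$ our proof does not cover utilities or distortions with infinite
slopes, such as the distortions of \cite{tk}.
\end{remark}

\begin{remark}
We do not claim that the optimizer in (a) is adapted to $S$ and an independent
uniform variable. In continuous time a weak control need not be a mixture of
adapted ones, see Section 5 of \cite{lacker}.
\end{remark}

\section{A formulation with infinite losses}\label{sec:inf}

When $u_-$ is bounded, $V$ is finite also for outcomes that take the value
$-\infty$. Allowing them restores existence and shows what the missing optimizer
does.

\begin{theorem}\label{ll}
Let Assumption \ref{pref} hold and let $u_-$ be bounded.
\begin{enumerate}
\item[(a)] The supremum of $V(X(\phi)-W)$ over all generalized strategies,
admissible or not, equals $V^*$ and is attained. Every maximizer satisfies
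$\int_0^t\phi_v^2\,dv=O((1-t)^{-2\kappa})$ a.s.\ as $t\to1$.
\item[(b)] Let $u_-=0$ (limited liability) and let $\phi$ be a maximizer. Almost
surely on $\{X(\phi)<W\}$ we have $X(\phi)=-\infty$, and there is a random
$\rho\in(0,\infty)$ such that, as $t\to1$,
\[
|q_t|\sim\rho\,(1-t)^{\frac12-\kappa},\qquad
\frac12\int_0^t\phi_v^2\,dv\sim
\frac{(\frac12-\kappa)^2\rho^2}{4\kappa}\,(1-t)^{-2\kappa}.
\]
If $W\ge0$, this event has positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{growth}, every optimal control satisfies $C_t=O((1-t)^{-2\kappa})$. Since
$\kappa<1/2$, \eqref{ids} gives $q_t\to0$. By the Cauchy--Schwarz inequality, the
integral of $|\phi|$ over $[1-2^{-j},1-2^{-j-1}]$ is $O(2^{-j(1/2-\kappa)})$. So every
optimal control comes from a generalized strategy. Lemmas \ref{exist} and
\ref{value} now give (a).

In (b) we have $\bar y=0$, and we may assume $q\ge0$. On $\{-\infty<\xi<0\}$ we have
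$L\to-\xi>0$ and $z\to0$. Then \eqref{f3} and Lemma \ref{det}(ii) keep $a$ bounded
away from $0$ for large $s$. This contradicts $\int_0^\infty a^2\,ds=C_1<\infty$, so
that event is null.

On $\{\xi=-\infty\}$ take $D=1+C\to\infty$. By \eqref{two},
$\alpha-\varphi(r)\to0$. Thus $\dot r=\varphi(r)-\frac r2(1+\varphi(r)^2)+o(1)$, and
the sign property in Lemma \ref{lyap} implies $r\to r_*$. Hence
$\dot D/D\to\varphi(r_*)^2=2\kappa$, which makes $\delta$ integrable. By \eqref{two}
again, $\Lambda$ has a finite limit. Therefore $z^2e^{-2\kappa s}=r^2De^{-2\kappa s}$
converges to some $\rho^2/2\in(0,\infty)$. The asymptotics follow from
$q^2=2\tau z^2$, from $C-z^2\sim(R_*-1)z^2$ and from \eqref{star}.

If $W\ge0$, the zero strategy has value $0$. A nonzero deterministic admissible
strategy has a nondegenerate Gaussian outcome and hence a positive value. So
$\phi\ne0$, and $\phi$ is not admissible by Theorem \ref{main}(b), applied with
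$\Psi(x)=(1+x)^{2/\kappa}$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

The first lemma follows the method of \cite{cr}, based on Skorohod's
representation. We add a damping factor because the costs need not be tight.

\begin{lemma}\label{exist}
An optimal control exists.
\end{lemma}

\begin{proof}
Take a maximizing sequence $\eta^n$. Put $d^n:=1/(1+C^n)$ and $h^n:=d^n\eta^n$, so that
$\|h^n\|^2\le2$. This ball is compact and metrizable in the weak topology of $L^2$.
The nonincreasing $[0,1]$-valued functions form a norm-compact subset of $L^2$.
By Skorohod's theorem we may pass to a subsequence and to copies such that
$(S^n,d^n,h^n)\to(S,d,h)$ a.s., with $S^n\to S$ uniformly. The outcome $\xi^n$ is a
measurable function of $(S^n,d^n,h^n)$.

For each $t$, the restriction of $(S^n,d^n,h^n)$ to $[0,t]$ is independent of
$(S^n_v-S^n_t)_{v\ge t}$, and this passes to the limit. So $S$ is a Brownian motion for
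the usual augmentation of the filtration generated by the restrictions of
$(S,d,h)$. Differentiating the integrals of $d$ and $h$ from the left gives
progressively measurable versions. Put $\eta:=(h/d)1_{\{d>0\}}$.

Fix a path with $\limsup\xi^n>-\infty$ and a subsequence realizing this upper limit.
Along it $\eta^n$ is bounded in $L^2$, so $d^n$ is bounded away from $0$. Hence
$\eta^n=h^n/d^n\to\eta$ weakly, while $\Sigma^n\to\Sigma$ uniformly. By weak lower
semicontinuity of the norm, $\xi(\eta)\ge\limsup\xi^n$. Fatou's lemma, with the bound
$P(\xi^n>x)\le P(B-W>x)$ on gains, gives $V(\xi(\eta))\ge\limsup V(\xi^n)$.
\end{proof}

The next approximation argument is standard; compare \cite{lacker}.

\begin{lemma}\label{value}
If $u_-$ is bounded, the supremum of $V$ over all controls equals its supremum over
admissible strategies adapted to the filtration of $S$.
\end{lemma}

\begin{proof}
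By dominated convergence, $V$ is continuous on outcomes for convergence in
probability in $[-\infty,\infty)$. Truncating $\eta$ at $\pm n$ and then approximating
in $L^2(P\otimes dt)$, we may therefore restrict attention to controls
$\sum_{i=1}^{n-1}\beta_i1_{(t_i,t_{i+1}]}$. Here $0<t_1<\dots<t_n=1$, and $\beta_i$ is
bounded and $\mathcal F_{t_i}$-measurable.

The outcome of such a control is a function of the $\beta_i$ and of the path
increments $S^{(i)}:=(S_t-S_{t_i})_{t_i\le t\le t_{i+1}}$, $i\ge1$. Each $S^{(i)}$ is
independent of $(\beta_1,S^{(1)},\dots,S^{(i-1)},\beta_i)$. So the joint law is
reproduced by drawing each $\beta_i$ from its conditional law given the preceding
variables, using independent uniform variables. These can be chosen as functions of
$S_{t_1}$.
\end{proof}

\begin{lemma}\label{long}
For every optimal control, $C$ is a.s.\ continuous with values in $[0,\infty]$. There
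is an optimal control with the same $C$, $L$ and $\xi$, and with position $|q|$.
\end{lemma}

\begin{proof}
Let $T:=\sup\{t\le1:C_t<\infty\}$. A discontinuity occurs only on the
$\mathcal F_T$-measurable event $\{T<1,\ C_T<\infty\}$, where $\xi=-\infty$. On this
event replace $\eta$ by $1$ after $T$. The new outcome is conditionally Gaussian and
nondegenerate there. If the event had positive probability, this would strictly
increase $P(\xi>x)$ for every $x$, and hence $V$.

Let $\varsigma_t:=-1$ if $t<T$ and $q_t<0$, and $\varsigma_t:=1$ otherwise. By L\'evy's
theorem, $\tilde S:=\int\varsigma\,dS$ is a Brownian motion. Since $\eta=0$ a.e.\ on
$\{t<T:q_t=0\}$, the control $\varsigma\eta$ has position $|q|$. As
$\int|q|\,d\tilde S=\int q\,dS$, this control with price $\tilde S$ has the same $C$,
$L$ and $\xi$.
\end{proof}

From now on $u_-$ is bounded, $\eta$ is an optimal control with $q\ge0$, and
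$\xi:=\xi(\eta)$. We write $E_t$ for $E[\,\cdot\,|\mathcal F_t]$ and put
$F:=\{C_1<\infty\}$. The next lemma is a non-concave analogue of the first-order
condition in \cite{gr}.

\begin{lemma}\label{foc}
There is a nondecreasing Lipschitz function $\hat u$ with $\hat u(-\infty)=0$ and
\begin{equation}\label{uhat}
K^{-1}e^{-Kx^+-\Phi(-x)}\le\hat u'(x)\le Ke^{-\Phi(-x)}\quad\text{for a.e. }x,
\end{equation}
such that $\eta$ maximizes $E\hat u(\xi(\cdot))$ over all controls. There is also a
random variable $\zeta$, vanishing outside $F$, such that
\begin{equation}\label{zeta}
K^{-1}e^{-K\xi^+-\Phi(-\xi)}\le\zeta\le Ke^{-\Phi(-\xi)}\quad\text{on }F,
\end{equation}
and $\eta_tE_t\zeta=E_t[\zeta\Sigma_t]$ a.s.\ for a.e.\ $t$.
\end{lemma}

\begin{proof}
Let $\hat u'(x):=w_+'(P(\xi>x))u_+'(x)$ for $x>0$ and
$\hat u'(x):=w_-'(P(\xi\le x))u_-'(-x)$ for $x<0$. Then \eqref{uhat} holds. An initial
coin toss that selects another control $\eta'$ with probability $\varepsilon$, and
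$\eta$ otherwise, defines a control. The derivative of its value at $\varepsilon=0$ is
\[
\int_{\mathbb R}\big(P(\xi(\eta')>x)-P(\xi>x)\big)\hat u'(x)\,dx
=E\hat u(\xi(\eta'))-E\hat u(\xi).
\]
This must be nonpositive, which proves the first claim.

For progressively measurable $h$ with $(1+|\eta|)|h|$ bounded, let
$\Xi_h:=1_F\langle h,\Sigma-\eta\rangle$. These variables form a linear subspace
$\mathcal V$ of $L^2(P)$, and
$\xi(\eta+\varepsilon h)=\xi+\varepsilon\Xi_h-\varepsilon^2\|h\|^2/2$. Denote the bounds
in \eqref{zeta} by $\underline\zeta$ and $\overline\zeta$, setting them to $0$ outside
$F$. Since $\hat u$ is Lipschitz and $\Phi$ is monotone, Fatou's lemma and \eqref{uhat}
give
\[
0\ge\liminf_{\varepsilon\downarrow0}
\frac{E\hat u(\xi(\eta+\varepsilon h))-E\hat u(\xi)}\varepsilon
\ge E\big[\underline\zeta\,\Xi_h^+-\overline\zeta\,\Xi_h^-\big]
=\min_{\underline\zeta\le\zeta\le\overline\zeta}E[\zeta\Xi_h].
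\]
The order interval $[\underline\zeta,\overline\zeta]$ is convex and weakly compact. If it
were disjoint from $\mathcal V^\perp$, strict separation would give an element of the
closure of $\mathcal V$, and then one of $\mathcal V$, for which this minimum is
positive. So it contains some $\zeta\in\mathcal V^\perp$. Thus
$E\int_0^1h_t\,\zeta(\Sigma_t-\eta_t)\,dt=0$ for all $h$ as above. Taking optional
projections completes the proof.
\end{proof}

Fix $t<1$ and work on $\{C_t<\infty\}$. For $v\in[0,1]$ put
\[
\beta_v:=\frac{S_{t+\tau v}-S_t}{\sqrt\tau},\qquad
k(v):=\frac{q_{t+\tau v}}{\sqrt{2\tau}},\qquad
N(h):=\frac\tau{\sqrt2}\int_0^1h\,d\beta .
\]
Then $\beta$ is a Brownian motion independent of $\mathcal F_t$. On $F$ we have
$0\le k\in\mathcal K_z$, and \eqref{ids} and the definitions give
\begin{equation}\label{scaled}
l:=L+\xi=z^2+2N(k)-\|k'\|^2,\qquad N(k_0)=\sqrt{\tau/2}\;\Sigma_t .
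\end{equation}
The next proof uses the method of Gaussian mixtures for self-normalized
martingales, see \cite{dkl}.

\begin{lemma}\label{expo}
We have
\[
E_t\left[1_F\,
\frac{\exp\big\{\big(J(l)+c\,(N(k_0)-f(l))^2\big)/\tau^2\big\}}{1+z+l^+}\right]
\le K\tau^{-2}.
\]
\end{lemma}

\begin{proof}
For $c\le1$ the contribution of $\{l\le0\}$ is bounded, because $J=f=0$ there and
$N(k_0)/\tau$ is centred Gaussian with variance $1/6$.

For $y\in\mathbb R^2$ let $h_y:=y_1k+y_2k_0$. A stochastic exponential is a
supermartingale. Stopping when $C$ reaches $n$ and letting $n\to\infty$, we get
\begin{equation}\label{super}
E_t\big[1_F\exp\{(2N(h_y)-\|h_y\|^2)/\tau^2\}\big]\le1 .
\end{equation}
On $F$, let $\hat y$ maximize $2N(h_y)-\|h_y\|^2-\tau^2|y|^2$ and put $g:=h_{\hat y}$.
The maximum is $\mathcal M:=\|g\|^2+\tau^2|\hat y|^2$, and
\[
N(k)=\langle k,g\rangle+\tau^2\hat y_1,\qquad
N(k_0)=\langle k_0,g\rangle+\tau^2\hat y_2 .
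\]
Integrate \eqref{super} against $\pi^{-1}e^{-|y|^2}dy$. If $G$ is the Gram matrix of
$(k,k_0)$, the Gaussian integral equals
$\det(\mathrm{Id}+G/\tau^2)^{-1/2}e^{\mathcal M/\tau^2}$. Bounding the determinant by
the product of the diagonal entries, we obtain
\begin{equation}\label{mix}
E_t\big[1_F\,e^{\mathcal M/\tau^2}/(1+\|k\|)\big]\le K\tau^{-2}.
\end{equation}

Let $\hat l:=\Gamma(k,g)=l-2\tau^2\hat y_1$ and
$\mathcal E:=(\|g\|^2-J(\hat l))/\tau^2+|\hat y|^2$. Both summands of $\mathcal E$ are
nonnegative. Since $J$ is Lipschitz,
\[
\mathcal M/\tau^2=J(\hat l)/\tau^2+\mathcal E\ge J(l)/\tau^2+\mathcal E/2-K .
\]
Lemma \ref{det}(iii) gives $(\langle k_0,g\rangle-f(\hat l))^2\le K\tau^2\mathcal E$. Lemma
\ref{det}(i) gives $(f(\hat l)-f(l))^2\le2|\hat l-l|=4\tau^2|\hat y_1|$. Therefore
\[
(N(k_0)-f(l))^2\le K\tau^2(1+\mathcal E).
\]
On $\{l>0\}$, \eqref{scaled} implies $\|k\|^2\le z^2+2\|k\|\|g\|+2|\hat y_1|$, and
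$\|g\|^2\le J(\hat l)+\mathcal E\le K(1+l+\mathcal E)$. Hence
\[
1+\|k\|\le K(1+z+l)\,e^{\mathcal E/4}.
\]
Insert the last three displays into \eqref{mix}.
\end{proof}

Define
\[
I:=\inf_{y\in\mathbb R}\big\{\Phi(y)+J(L-y)/\tau^2\big\}.
\]
The choices $y=0$ and $y=L$ show that
\begin{equation}\label{Ibound}
0\le\tau^2I\le\min\{\pi^2L^+,\tau^2\Phi(L)\}.
\end{equation}

\begin{lemma}\label{lower}
We have $E_t\zeta\ge e^{-I-K\ell}$.
\end{lemma}

\begin{proof}
By monotonicity of $\Phi$ and $J$ and continuity of $J$, the infimum may be taken over
rational $y\in[0,L^+]$. Choose an $\mathcal F_t$-measurable $y_*\in[0,L^+]$ that comes
within $1$ of it. Let $(k_*,g_*)$ be the pair of Section \ref{sec:var} for
$l_*:=L-y_*+\tau^2$. Then $\|g_*\|^2\le K\ell$. Since $\Gamma(k_*,g_*)\ge0$, also
$\|k_*\|^2\le K\ell$.

Switch at time $t$ to the position $\sqrt{2\tau}\,k_*((\cdot-t)/\tau)$. By
\eqref{explicit} and \eqref{scaled}, the new outcome is
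\[
\xi'=-L+l_*^++2\big(N(k_*)-\langle k_*,g_*\rangle\big).
\]
It is conditionally Gaussian, with mean at least $-K\ell$ and variance at most
$K\tau^2\ell$. The switch can be made on any $\mathcal F_t$-measurable subset of
$\{C_t<\infty\}$, so Lemma \ref{foc} gives $E_t\hat u(\xi)\ge E_t\hat u(\xi')$.

We have $\xi'\ge-y_*+\tau^2$ whenever $N(k_*)\ge\|k_*\|\|g_*\|$. By the standard lower
bound on Gaussian tails, the conditional probability of this is at least
\[
\frac{c\,e^{-J(l_*)/\tau^2}}{1+\sqrt{J(l_*)}/\tau}\ge e^{-J(L-y_*)/\tau^2-K\ell}.
\]
By \eqref{uhat}, $\hat u(-y_*+\tau^2)-\hat u(-y_*)\ge c\tau^2e^{-\Phi(y_*)}$. For $n\ge1$
put $\hat u_n:=\hat u-\hat u(-n\ell)$. As $n\ell\ge y_*$, we conclude that
\begin{equation}\label{gain}
E_t\hat u_n(\xi')^+\ge e^{-I-K\ell}\ge e^{-(K+\pi^2)\ell/\tau^2}.
\end{equation}
Here and in the next two displays, $K$ does not depend on $n$. The Gaussian law of
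$\xi'$ gives
\[
E_t\hat u_n(\xi')^-\le KE_te^{-(\xi'+n\ell)/\tau^2}\le e^{(K-n)\ell/\tau^2}.
\]
Lemma \ref{expo} and $J(l)\ge l-z^2\ge\xi-\ell$ give
\[
E_t\big[\hat u_n(\xi)1_{\{\xi>n\ell\}}\big]
\le K\tau^{-2}\sup_{x\ge n\ell}x^2e^{-(x-\ell)/\tau^2}\le e^{(K-n/2)\ell/\tau^2}.
\]
Fix a constant $n$ so large that each of these two bounds is at most a quarter of the
last term in \eqref{gain}. Since $E_t\hat u_n(\xi)\ge E_t\hat u_n(\xi')$ and
$\hat u_n\le0$ below $-n\ell$, we get
\[
E_t\big[\hat u_n(\xi)1_{\{|\xi|\le n\ell\}}\big]\ge\tfrac12e^{-I-K\ell}.
\]
On $\{|\xi|\le n\ell\}$, the bounds \eqref{uhat} and \eqref{zeta} and the monotonicity of
$\Phi$ give $\hat u_n(\xi)\le Kn\ell\,e^{-\Phi(-\xi)}\le e^{Kn\ell}\zeta$. The claim
follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{feed}]
Fix $t$ at which the identity of Lemma \ref{foc} holds. Write
$E^Q[\,\cdot\,]:=E_t[\zeta\,\cdot\,]/E_t\zeta$ and $Y:=-\xi$, so that $l=L-Y$. On
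$\{\zeta>0\}$ the variable
\[
\Delta:=\Phi(Y)+J(L-Y)/\tau^2-I
\]
is finite and nonnegative. By \eqref{zeta} and Lemma \ref{lower},
$\zeta/E_t\zeta\le e^{J(l)/\tau^2-\Delta+K\ell}$. By \eqref{Ibound},
$l^+\le z^2+J(l)\le K\ell+\Delta$, so $1+z+l^+\le e^{K\ell+\Delta/2}$. Lemma \ref{expo}
now gives
\[
E^Q\exp\big\{\Delta/2+c\,(N(k_0)-f(l))^2/\tau^2\big\}\le e^{K\ell}.
\]
By Lemma \ref{foc} and \eqref{scaled}, $a=E^QN(k_0)$. With $\bar f:=E^Qf(L-Y)$, Jensen's
inequality yields
\begin{equation}\label{key}
E^Q\Delta\le K\ell,\qquad |a-\bar f|\le K\tau\sqrt\ell .
\end{equation}
We have $\bar f\ge0$ and $\bar f^2\le E^QJ(l)\le\tau^2(I+K\ell)$. Together with
\eqref{Ibound}, this proves \eqref{f1}.

Now let $L>0$, $L\ge z^2/2$ and $0\le y\le L/2$. On $\{Y\le y\}$, Lemma \ref{det}(ii)
gives
\[
\tau^2\Delta\ge J(L-Y)-J(L-y)-\tau^2\Phi(y)\ge c(y-Y)-\tau^2\Phi(y).
\]
Hence $E^Q(y-Y)^+\le K\tau^2(\ell+\Phi(y))$. By Lemma \ref{det} again,
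\[
\bar f^2\le f(L-y)^2+2E^Q(y-Y)^+\le f(L)^2-cy+K\tau^2(\ell+\Phi(y)).
\]
Since $\bar f-f(L)\le(\bar f^2-f(L)^2)/(2f(L))$ and $c\sqrt L\le f(L)\le\sqrt{2L}$, this
and \eqref{key} prove \eqref{f2}.

The case $y=0$ is one half of \eqref{f3}. For the other half, note that on
$\{Y>\bar y(s)\}$,
\[
\tau^2\Delta\ge\tau^2\Phi(Y)+J(L-Y)-J(L)\ge(11-\pi^2)Y\ge Y .
\]
So $E^QY^+\le\bar y(s)+K\tau^2\ell$, and it remains to use
$f(L)-f(L-Y)\le2Y^+/f(L)$.

We have proved the inequalities a.s.\ for a.e.\ $t$ and all rational $y$. Approximation
from below extends them to all $y$, and Fubini's theorem gives the stated form.
\end{proof}

\end{document}
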